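\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\KK}{\mathbb{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Jac}{\textnormal{J}_{\mathbf{W}}\varphi}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\rad}{rad}

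\title{Occam's Razor on a Hypersurface: \\ Common Factors of Deep Monomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deep network with monomial activation computes a polynomial, whose zero set is its decision boundary. We ask when two such networks have a common factor or, geometrically, a common piece of boundary. We answer this for all weights, once the activation degree exceeds a computable threshold depending only on width and depth. Every piece of boundary has a unique smallest network vanishing on it, which we call its core. Any other network with that piece of boundary contains the hidden neurons of the core, and its function is divisible by that of the core. Consequently, a piece of boundary fails to determine the weights, globally or to first order, exactly when neurons or layers can be discarded without losing the piece. The proof uses the Ax--Schanuel Theorem to show that the neurons satisfy at most one non-obvious linear relation on any hypersurface.
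\end{abstract}

\section{Introduction}\label{sec:intro}

For deep fully-connected networks with activation $z \mapsto z^r$ of large degree, the degenerate parameters are known exactly. The weights fail to be determined by the function, up to the usual symmetries, only when some neuron can be pruned \cite{FRWY,KMSSW}. Kohn, Marchetti, Shabir, Shahverdi and Wang \cite{KMSSW} proved that these parameters, called \emph{subnetworks}, are also the critical points of the parametrization, and interpreted this as a form of Occam's Razor.

A key step in their proof bounds the degree of the greatest common divisor of two outputs of a network \cite[Lemma 5.3]{KMSSW}. The bound does not say where such a divisor comes from, which suggests the following question.
\begin{center}
\emph{What can two deep monomial networks have as a common factor?}
\end{center}
This question has a direct meaning for classification. Labels reveal only the zero set of a network, and only in the region where the data lie. Two networks that share a piece of this set have a common factor, but they need not compute the same function, or even have the same depth. For odd $r$, the classifiers $p^r - q^r$ and $p-q$ agree everywhere. A razor for decision boundaries must therefore be able to remove layers as well as neurons.

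Our main result is that, for large $r$, common factors always come from networks. If two networks vanish on the same piece of hypersurface, however small, then both are divisible by a third network, whose hidden neurons they both contain. This third network, the \emph{core}, depends only on the piece. We deduce an analog for classifiers of the theorem of \cite{KMSSW}: a network is critical along a piece of its boundary if and only if it is not identifiable from the piece, if and only if it is not the core. We also give criteria for this in terms of the weight matrices. None of these statements assumes that the weights are generic.

The proof in \cite{KMSSW} rests on Mason's Theorem. On a hypersurface, Mason's inequality acquires a genus term, which for a decision boundary can be as large as the main term. We use functional transcendence instead. We treat $r$ as a transcendental constant and derive from the Ax--Schanuel Theorem an integer invariant that is non-increasing along the layers. On a hypersurface it can drop only once. Analyzing this drop shows that a single relation generates all others, and differential elimination carries the conclusion back to large integers $r$.

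\section{Related Work}\label{sec:relwork}

\paragraph{Identifiability and criticality of polynomial networks.} The algebraic study of monomial networks goes back to \cite{KTB}. Identifiability was proved for large degree in \cite{FRWY}, and generically for many architectures in \cite{UBDC}. The work closest to ours is \cite{KMSSW}, from which we take the notion of subnetwork and the form of the expected Jacobian kernel. Later work treats generic polynomial activations \cite{KMMM,CH} and residual connections \cite{DMK}. In all these results, the data from which the weights are recovered is the whole function. Here it is a piece of one component of the zero set.

\paragraph{Decision boundaries.} Alexandr, Duan and Mont\'ufar \cite{ADM} compute Euclidean distance degrees of decision boundaries of monomial networks with generic weights. They point out that these boundaries can be reducible, and describe the factorization caused by a layer of width one. For ReLU networks, boundary points have been used to extract weights from hard labels \cite{CCHRS}. Our answer is phrased in terms of linear read-outs of hidden layers, which are known as probes \cite{AB}.

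\paragraph{Functional transcendence.} Our main tool is due to Ax \cite{Ax}. Inequalities of Schanuel type for raising to a power were developed by Zilber \cite{Zil03} and by Bays, Kirby and Wilkie \cite{BKW}. Lemma \ref{lemm:schanuel} is a functional variant of \cite[Theorem 1.2]{BKW}, and its proof follows the same plan. The idea of obtaining from Ax's theorem statements that are uniform in integer exponents comes from the theory of unlikely intersections \cite{Zil02,BMZ}. Our question also resembles Shapiro's problem on common zeros of exponential polynomials, which has been approached through Schanuel's conjecture \cite{DMT}. The step specific to networks is Proposition \ref{prop:formal}.

\section{Background}\label{sec:back}

This section fixes notation and introduces cores. The field $\KK$ is either $\RR$ or $\CC$, and both the activation degree $r$ and the input dimension $n$ are at least $2$.

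\subsection{Monomial Networks and their Probes}\label{sec:nets}

\begin{defn}
A \emph{network} of depth $L \geq 1$ and architecture $(d_0, \ldots, d_L)$, where $d_0 = n$ and $d_L = 1$, is a tuple $\bW = (W_1, \ldots, W_L)$ with $W_j \in \KK^{d_j \times d_{j-1}}$. Its pre-activations $p_j$, activations $q_j$, and function $f_\bW$ are the polynomials in $x \in \KK^n$ given by
\begin{equation}
q_0 = x, \qquad p_j = W_j q_{j-1}, \quad q_{j,i} = p_{j,i}^r \quad (1 \leq j < L), \qquad f_\bW = W_L q_{L-1}.
\end{equation}
\end{defn}
The layers $1, \ldots, L-1$ are \emph{hidden}. The \emph{width} is the largest hidden $d_j$, and $N = d_1 + \cdots + d_{L-1}$ is the number of hidden neurons. We write $\varphi(\bW) = f_\bW$, and $\be_u$ for the standard basis row vectors.

\begin{defn}
A \emph{probe} of layer $\ell$, for $0 \leq \ell < L$, is a polynomial $a q_\ell$, where $a$ is a non-zero row vector. Its \emph{ancestors} in layer $\ell$ are the indices in the support of $a$. Its ancestors in layer $j-1$ are the $k$ such that $W_j[i,k] \neq 0$ for some ancestor $i$ in layer $j$. The probe has a \emph{bottleneck} at layer $j$, where $1 \leq j \leq \ell$, if the rows of $W_j$ indexed by its ancestors span a space of dimension at most $2$.
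\end{defn}

Following \cite{KMSSW}, we call $\bW$ a \emph{subnetwork} if, for some hidden layer $j$, either $W_j$ has a zero row or two proportional rows, or $W_{j+1}$ has a zero column. A network with $f_\bW \neq 0$ can be pruned until it is no longer a subnetwork, without changing $f_\bW$ or the pre-activations of the surviving neurons \cite[Section 3.2]{KMSSW}.

Write $A^{(r)}$ for the entrywise $r$-th power of a matrix $A$. A \emph{monomial matrix} is the product of a permutation matrix and an invertible diagonal one. Two networks $\bW, \bV$ with the same architecture are \emph{equivalent} if there are monomial matrices $B_j$, with $B_0 = I$, such that
\begin{equation}\label{eq:equiv}
V_j B_{j-1}^{(r)} = B_j W_j \qquad (1 \leq j \leq L).
\end{equation}
This amounts to permuting and rescaling the hidden neurons, and rescaling the output. The equivalence class of $\bW$ is an orbit of an algebraic group. It is therefore a submanifold, and its tangent space at $\bW$ is
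\begin{equation}\label{eq:tangent}
\mathcal{T}_\bW = \left\{ (\Lambda_j W_j - r W_j \Lambda_{j-1})_{j=1}^L \ \middle| \ \Lambda_j \textnormal{ diagonal}, \ \Lambda_0 = 0 \right\}.
\end{equation}
If no $W_j$ has a zero row, then $\Lambda_1, \Lambda_2, \ldots$ can be read off successively from an element of $\mathcal{T}_\bW$, so that $\dim \mathcal{T}_\bW = N+1$.

\begin{thm}[{\cite{NS}; see \cite[Theorem A.1]{KMSSW}}]\label{thm:ns}
If $r > m(m-2)$, then the $r$-th powers of $m$ non-zero, pairwise non-proportional complex polynomials are linearly independent.
\end{thm}
Suppose that the width is at most $D$ and that $r > D(D-2)$. If the pre-activations of a layer are non-zero and pairwise non-proportional, then every probe of that layer is a non-zero polynomial. By induction on the layers, this applies to all probes of a network that is not a subnetwork.

\subsection{Patches and Cores}\label{sec:patches}

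\begin{defn}
A \emph{patch} is a non-empty connected $\KK$-analytic submanifold $S \subset \KK^n$ of dimension $n-1$. It is a \emph{patch of $\bW$} if $f_\bW$ is not the zero polynomial and vanishes on $S$.
\end{defn}
By the identity theorem, a polynomial vanishing on a non-empty open subset of $S$ vanishes on $S$, and a product vanishes on $S$ only if one of its factors does. Over $\RR$, every ball in which $f_\bW$ changes sign contains a patch of $\bW$. Over $\CC$, the zero set of any irreducible polynomial $g$ contains a patch, and the polynomials vanishing on that patch are the multiples of $g$.

\begin{defn}
A hidden layer is \emph{separated on $S$} if the restrictions to $S$ of its pre-activations are non-zero and pairwise non-proportional. A network is separated on $S$ if all its hidden layers are. It is a \emph{subnetwork along $S$} if it is not separated on $S$, or if one of $W_2, \ldots, W_L$ has a zero column. A \emph{core} of $S$ is a network that has $S$ as a patch and is not a subnetwork along $S$.
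\end{defn}
A subnetwork is a subnetwork along every patch. The converse fails.

\begin{exmp}\label{exmp:main}
Let $r$ be odd, let $g = x_1^r + x_2^r + x_3^r$, and consider the real network with architecture $(3,3,4,1)$ and function
\begin{equation}
f_\bW = (x_1^r + g)^r - (x_1^r)^r + (x_2^r + g)^r - (x_2^r)^r.
\end{equation}
Here $W_1 = I$, and any three rows of $W_2$ are linearly independent. No neuron can be pruned, so for large $r$ these weights are a regular point of $\varphi$ by \cite{KMSSW}. However, $f_\bW$ has the same sign as $g$ on all of $\RR^3$, because $z \mapsto z^r$ is increasing. On the boundary, the neurons of the second layer coincide in pairs. The shallow network $g$ is a core of every patch of $\bW$, and it divides $f_\bW$.
\end{exmp}

Bottlenecks are another source of subnetworks along a patch.

\begin{lemm}\label{lemm:bottleneck}
Suppose that a probe is a non-zero polynomial, vanishes on a patch $S$, and has a bottleneck at layer $j$. Then layer $j$ is not separated on $S$.
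\end{lemm}
\begin{proof}
Choose at most two ancestors in layer $j$ whose rows span those of the other ancestors. The probe is a non-zero form in their pre-activations. This form splits over $\CC$ into linear factors, one of which vanishes on $S$. If $\KK = \RR$, take its real or imaginary part. In both cases, the chosen pre-activations are linearly dependent over $\KK$ on $S$.
\end{proof}

\section{Motivation: Criticality for Classifiers}\label{sec:motiv}

Singular Learning Theory \cite{Wat} studies the parameters at which the Fisher information degenerates. For a confident classifier, this information is carried by the decision boundary. Indeed, let the positive class have probability $\psi(\beta f_\bW(x))$, where $\psi$ is the logistic function. Let the inputs have a continuous density $\pi$ with compact support, on which $\nabla_x f_\bW \neq 0$. The Fisher information $I_\beta(\bM)$ in a direction $\bM$ of parameter space satisfies, by the coarea formula,
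\begin{equation}
\frac{I_\beta(\bM)}{\beta} = \int \beta \, \psi'(\beta f_\bW) \, \Jac(\bM)^2 \, \pi \, \mathrm{d}x \ \xrightarrow{\ \beta \to \infty \ } \ \int_{f_\bW = 0} \frac{\Jac(\bM)^2}{\| \nabla_x f_\bW \|} \, \pi \, \mathrm{d}A,
\end{equation}
where $\Jac$ is the Jacobian of $\varphi$. In the limit, only the restriction of the polynomial $\Jac(\bM)$ to the boundary is visible. For a patch $S$ of $\bW$, we therefore consider
\begin{equation}
\mathcal{K}_{\bW,S} = \{ \bM \mid \Jac(\bM) \textnormal{ vanishes on } S \}.
\end{equation}
Equivalent networks have proportional functions, so $\mathcal{K}_{\bW,S}$ contains $\mathcal{T}_\bW$, and its expected dimension is $N+1$.

\begin{defn}
The weights $\bW$ are \emph{critical along $S$} if $\dim \mathcal{K}_{\bW,S} > N+1$.
\end{defn}

\section{Main Results}\label{sec:main}

Fix positive integers $D$ and $L_*$. Unless stated otherwise, all networks in this section have width at most $D$ and depth at most $L_*$.

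\begin{thm}\label{thm:core}
There is a computable integer $r_0 = r_0(D,L_*)$ such that the following holds for $r \geq r_0$. Let $S$ be a patch of some network. Then $S$ has a core $\bU$, and any two cores of $S$ have the same architecture and are equivalent. Moreover, for every network $\bV$ having $S$ as a patch:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item every hidden pre-activation of $\bU$ is proportional, as a polynomial, to a pre-activation in the same layer of $\bV$, and $f_\bU$ is a probe of $\bV$;
\item $f_\bU$ divides $f_\bV$.
\end{enumerate}
\end{thm}

Thus, the core minimizes the depth and all the widths at once, and a network that vanishes on $S$ vanishes on the whole boundary of the core. Taking for $S$ a patch in the zero set of an irreducible polynomial, we obtain the answer to the question in Section \ref{sec:intro}.

\begin{cor}\label{cor:gcd}
Let $\KK = \CC$ and $r \geq r_0$, and let $f_\bW, f_\bV \neq 0$. Every irreducible factor of $\gcd(f_\bW, f_\bV)$ divides the function of a network $\bU$ such that $f_\bU$ divides $\gcd(f_\bW, f_\bV)$ and the hidden neurons of $\bU$ occur, up to scale, in both $\bW$ and $\bV$.
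\end{cor}

For instance, two networks whose first layers share no neuron up to scale can have only linear irreducible factors in common. For two non-proportional outputs of one network, as in \cite[Lemma 5.3]{KMSSW}, comparing degrees shows that $f_\bU$ is a probe of a layer $\ell \leq L-2$.

The second theorem describes the degenerate parameters of a classifier.

\begin{thm}\label{thm:crit}
Let $r \geq r_0$, let $\bW$ have depth $L$ and at least two neurons in each hidden layer, and let $S$ be a patch of $\bW$. The following are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\bW$ is a subnetwork along $S$;
\item $\bW$ is a subnetwork, or a probe of some layer $\ell \leq L-2$ vanishes on $S$;
\item $S$ is a patch of a network with the same architecture that is not equivalent to $\bW$;
\item $\bW$ is critical along $S$.
\end{enumerate}
\end{thm}

These conditions can be related to the weight matrices as follows. We prove this in Appendix \ref{sec:app}.

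\begin{prop}\label{prop:weights}
Let $r \geq r_0$, and let $\bW$ be a network of depth $L \geq 2$ that is not a subnetwork.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\rk W_j \leq 2$ for some $j < L$, then $\bW$ is not the core of any patch.
\item If $\rk W_j \geq 3$ for all $j < L$, then there is an explicit list of at most $3LD^4$ probes such that $\bW$ is the core of exactly those of its patches on which no probe in the list vanishes. If $\KK = \CC$, such a patch exists.
\item If, in addition, every set of at most four rows of each $W_j$ with $j<L$ is linearly independent, then $\bW$ is the core of all its patches.
\end{enumerate}
\end{prop}

\begin{rmk}
Example \ref{exmp:main} shows that `four' cannot be replaced by `three' in (c), and that the last sentence of (b) fails over $\RR$. When $f_\bW$ is irreducible, a patch determines it up to scale among polynomials of the same degree, and Theorem \ref{thm:crit} follows from \cite{FRWY,KMSSW}. The difficulty lies in covering all weights, since no criterion for irreducibility is available to us.
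\end{rmk}

All these results rest on the next theorem. We introduce a vector $Y_j$ of $d_j$ indeterminates for each layer $0 \leq j < L$. The output weights play no role in the statement.

\begin{thm}[One relation]\label{thm:onerel}
For every $\delta \geq 1$ there is a computable integer $r_1(D,L_*,\delta)$ such that the following holds for $r \geq r_1$. Let $\bW$ be separated on a patch $S$, and let a probe $a q_\ell$ vanish on $S$. If $G \in \KK[Y_0, \ldots, Y_{L-1}]$ has degree at most $\delta$ and $G(q_0, \ldots, q_{L-1})$ vanishes on $S$, then $aY_\ell$ divides $G$.
\end{thm}

The threshold in the previous statements is
\begin{equation}\label{eq:threshold}
r_0 = \max \left\{ r_1(2D, L_*, DL_*+1), \ L_* (2D^2)^{L_*+1} \right\}.
\end{equation}

\subsection{Networks with a Transcendental Exponent}

Let $K$ be a field of characteristic zero with $n-1$ commuting derivations. We write $\partial u \in K^{n-1}$ for the gradient of $u \in K$, and $C = \ker \partial$ for the field of constants. If $u$ is algebraic over $C(u_1, \ldots, u_m)$, then $\partial u$ lies in the $K$-span of the $\partial u_i$. In particular, $C$ is algebraically closed in $K$. We use two classical results.

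\begin{thm}[{Ax--Schanuel \cite[Theorem 3]{Ax}}]\label{thm:ax}
Let $\alpha_1, \ldots, \alpha_m \in K$ be $\QQ$-linearly independent modulo $C$, and let $\beta_i \in K^\times$ satisfy $\partial \beta_i = \beta_i \, \partial \alpha_i$. Then
$\td_C C(\alpha_1, \ldots, \alpha_m, \beta_1, \ldots, \beta_m) \geq m + \rk (\partial \alpha_1, \ldots, \partial \alpha_m)$.
\end{thm}

\begin{thm}[{Differential elimination \cite{Sei}; see also \cite{McG}}]\label{thm:elim}
Let $\Sigma$ be a Boolean combination of finitely many differential polynomial equations over $\QQ$, in a parameter $\rho$ and finitely many unknowns. One can compute a Boolean combination $\Sigma'$ of differential polynomial equations over $\QQ$ in $\rho$ alone, with the following property. An element $\rho$ of a differential field of characteristic zero satisfies $\Sigma'$ if and only if $\Sigma$ has a solution in some differential extension of that field.
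\end{thm}

The next definition abstracts a network separated on a patch. The elements $z_{j,i}$, $y_{j,i}$ and $\lambda_{j,i}$ stand for $p_{j,i}$, $q_{j,i}$ and $\log p_{j,i}$.

\begin{defn}
A \emph{formal network} with exponent $\rho \in C$ consists of matrices $W_j \in C^{d_j \times d_{j-1}}$ and vectors $y_0 \in K^n$, $\ y_j, z_j \in (K^\times)^{d_j}$, $\ \lambda_j \in K^{d_j}$, for $1 \leq j < L$, such that:
\begin{enumerate}[label=(F\arabic*)]
\item the gradients of the entries of $y_0$ span $K^{n-1}$;
\item $z_j = W_j y_{j-1}$, $\ \partial z_{j,i} = z_{j,i} \, \partial \lambda_{j,i}$, and $\partial y_{j,i} = \rho \, y_{j,i} \, \partial \lambda_{j,i}$;
\item $z_{j,i} / z_{j,k} \notin C$ for $i \neq k$.
\end{enumerate}
\end{defn}

Let $K_j = C(y_0, \ldots, y_j)$, and let $H_j \subseteq K/C$ be the $\QQ$-span of the entries of $\lambda_1, \ldots, \lambda_j$, with $H_0 = 0$. Set
\begin{equation}
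\tau_j = \td_C K_j, \qquad \mu_j = \dim_\QQ H_j, \qquad N_j = d_1 + \cdots + d_j.
\end{equation}
If $\rho \neq 0$, then by (F2) an integer combination of the $\lambda_{j,i}$ is constant if and only if the corresponding Laurent monomial in the $z_{j,i}$ is constant, if and only if the one in the $y_{j,i}$ is constant.

\begin{lemm}\label{lemm:schanuel}
If $\rho$ is transcendental over $\QQ$, then
\begin{equation}
n \geq \tau_0 - \mu_0 \geq \tau_1 - \mu_1 \geq \cdots \geq \tau_{L-1} - \mu_{L-1} \geq n-1.
\end{equation}
\end{lemm}
\begin{proof}
The first inequality is clear. Choose $\mu_j - \mu_{j-1}$ entries of $\lambda_j$ that span $H_j / H_{j-1}$. Every entry of $y_j$ has a positive power in the field generated over $K_{j-1}$ by the corresponding entries of $y_j$. Hence $\tau_j - \tau_{j-1} \leq \mu_j - \mu_{j-1}$.

For the last inequality, let $\mu = \mu_{L-1}$. Choose $\mu$ neurons whose $\lambda_{j,i}$ form a basis of $H_{L-1}$, and collect their data in vectors $\lambda, z, y$ of length $\mu$. Let
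\begin{equation}
\Gamma = \{ (b,c) \in \QQ^\mu \times \QQ^\mu \mid (b + \rho c) \cdot \lambda \in C \}, \qquad \kappa = \dim_\QQ \Gamma.
\end{equation}
Among the entries of $\lambda$ and $\rho \lambda$, pick $2\mu - \kappa$ that form a basis of their $\QQ$-span modulo $C$. Their gradients span the same space as those of the entries of $\lambda$, say of dimension $t$. Theorem \ref{thm:ax} gives $\td_C C(\lambda, z, y) \geq 2\mu - \kappa + t$. By (F1), we can adjoin $n-1-t$ entries of $y_0$ one after the other, each with gradient outside the span of the previous gradients. Each of them raises the transcendence degree. Therefore
\begin{equation}\label{eq:lower}
\td_C K_{L-1}(\lambda) \geq 2\mu - \kappa + n - 1.
\end{equation}
If $(0,c) \in \Gamma$, then $c \cdot \lambda \in C$, and so $c = 0$. Thus, for a basis $(b_i,c_i)$ of $\Gamma$, the $b_i$ are linearly independent. Some maximal minor of the matrix with rows $b_i + Tc_i$ is then a non-zero element of $\QQ[T]$, and it does not vanish at $T = \rho$. So the entries of $\lambda$ satisfy $\kappa$ independent affine equations over $C$, and the left-hand side of \eqref{eq:lower} is at most $\tau_{L-1} + \mu - \kappa$. This gives $\tau_{L-1} - \mu \geq n-1$.
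\end{proof}

The sequence $\tau_j - \mu_j$ drops at most once. This does not yet limit the number of relations, because a relation in one layer can make $\mu_j$ smaller in later layers, which leaves room for new relations there. We now show that a probe can vanish in this way only if it has a bottleneck. Ancestors and bottlenecks depend only on the weights, so they are defined for formal networks too.

\begin{prop}\label{prop:formal}
Consider a formal network with $\rho$ transcendental over $\QQ$. Suppose that $a y_\ell = 0$ for a non-zero row vector $a \in C^{d_\ell}$ that has no bottleneck. Then $aY_\ell$ generates the ideal of polynomial relations over $C$ among the entries of $y_0, \ldots, y_{L-1}$.
\end{prop}
\begin{proof}
Let $\mathfrak{p}_j \subset C[Y_0, \ldots, Y_j]$ be the prime ideal of relations among $y_0, \ldots, y_j$. Its height is $n + N_j - \tau_j$. We first observe that
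\begin{equation}\label{eq:ufd}
\textnormal{if } \mathfrak{p}_{j-1} = 0 \textnormal{ or } \mathfrak{p}_{j-1} = (aY_\ell), \textnormal{ then } \mu_j = N_j.
\end{equation}
Indeed, in both cases $C[y_0, \ldots, y_{j-1}]$ is a polynomial ring, after eliminating one variable of layer $\ell$ in the second case. For $k \leq j$, the entries of $z_k$ are non-zero linear forms in the variables of layer $k-1$. By (F3), all these forms are pairwise non-proportional. By unique factorization, no non-trivial Laurent monomial in them is constant.

Let $s$ be the first index with $\mathfrak{p}_s \neq 0$, so that $s \leq \ell$. Then $\mu_s = N_s$ and $\tau_s < n + N_s$. Lemma \ref{lemm:schanuel} yields
\begin{equation}\label{eq:flat}
\tau_j - \mu_j = n-1 \qquad \textnormal{for all } j \geq s.
\end{equation}

\textbf{Case 1: $s = \ell$.} If $j \geq \ell$ and $\mu_j = N_j$, then $\mathfrak{p}_j$ has height one by \eqref{eq:flat}. Since it contains the irreducible polynomial $aY_\ell$, it is generated by it. By \eqref{eq:ufd}, the same hypothesis then holds for the next layer. The claim follows by induction.

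\textbf{Case 2: $s < \ell$.} We show that $a$ has a bottleneck at layer $s+1$, contrary to the assumption. Let $E$ and $E'$ be the algebraic closures in $K$ of $K_s$ and $K_{s-1}$, where $K_{-1} = C$. Call two distinct neurons $i,k$ of a layer $j > s$ \emph{twins} if $\lambda_{j,i} - \lambda_{j,k} \in H_s$. For twins, a positive power of $z_{j,i}/z_{j,k}$ is a constant times a Laurent monomial in the entries of $z_1, \ldots, z_s$, and these lie in $K_{s-1}$. Writing $w_i, w_k$ for the corresponding rows of $W_j$, we get from (F3) that
\begin{equation}\label{eq:twins}
(w_i - t w_k) \, y_{j-1} = 0, \qquad \textnormal{where } t = z_{j,i}/z_{j,k} \in E' \setminus C.
\end{equation}

We claim that, for $j > s$, every neuron that occurs with non-zero coefficient in an $E$-linear relation among the entries of $y_j$ has a twin. The classes of the $\lambda_{j,i}$ with $j > s$ generate a free abelian subgroup of $H_{L-1}/H_s$ of rank $m = \mu_{L-1} - \mu_s$. Express a basis of this group as integer combinations of the $\lambda_{j,i}$, and let $u_1, \ldots, u_m$ be the corresponding Laurent monomials in the $y_{j,i}$. Each $y_{j,i}$ with $j > s$ is an element of $E^\times$ times a Laurent monomial in $u_1, \ldots, u_m$, whose exponent is the coordinate vector of the class of $\lambda_{j,i}$. Hence $K_{L-1} \subseteq E(u_1, \ldots, u_m)$. Since $\tau_{L-1} - \tau_s = m$ by \eqref{eq:flat}, the $u_i$ are algebraically independent over $E$. A term of an $E$-linear relation can therefore cancel only against terms with the same exponent, which proves the claim.

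Next, every ancestor of $a$ in the layers $s+1, \ldots, \ell$ has a twin. For layer $\ell$, apply the claim to $ay_\ell = 0$. Suppose that a neuron $i$ of a layer $j \geq s+2$ has a twin $k$. Since $t \notin C$, the support of $w_i - tw_k$ contains that of $w_i$. By \eqref{eq:twins} and the claim, every neuron in the support of $w_i$ has a twin, and we conclude by downward induction.

Finally, let $i,k$ and $i',k'$ be two pairs of twins in layer $s+1$, with ratios $t,t'$. The field $E'(y_s)$ has transcendence degree $d_s - 1$ over $E'$, by \eqref{eq:flat} and the choice of $s$. So the entries of $y_s$ satisfy at most one $E'$-linear relation up to scale. By \eqref{eq:twins}, $w_{i'} - t' w_{k'}$ is a multiple of $w_i - t w_k$. If a column vector $v \in C^{d_s}$ satisfies $w_i v = w_k v = 0$, it follows that $w_{i'} v = t' w_{k'} v$. Since $t' \notin C$, both $w_{i'}v$ and $w_{k'}v$ vanish. Thus $w_{i'}$ and $w_{k'}$ lie in the span of $w_i$ and $w_k$. In particular, the rows of all ancestors of $a$ in layer $s+1$ lie in one plane.
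\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onerel}]
We take $r_1 > D(D-2)$. Then $aq_\ell$ is a non-zero polynomial by Theorem \ref{thm:ns}, and it has no bottleneck by Lemma \ref{lemm:bottleneck}.

We first reduce to $n \leq D+1$. Suppose that $n$ is larger. After a linear change of input coordinates, $W_1 x$ and $aq_\ell$ involve only $x' = (x_1, \ldots, x_{D+1})$. Let $h(x')$ be a non-zero polynomial of least degree vanishing on $S$. Its gradient does not vanish identically on $S$. So, after shrinking $S$, we have $S = S' \times \Omega$ for a patch $S' \subset \KK^{D+1}$ and an open set $\Omega$. The network is separated on $S'$. Expand $G$ as a polynomial in the last $n-D-1$ input variables. Each coefficient gives a relation on $S'$, and it suffices to treat these.

There are now finitely many choices for the architecture and for $\ell$, so we fix one. Let $\Sigma$ express the following conditions on a parameter $\rho$ and unknowns $W_j, y_j, z_j, \lambda_j, a, G$:
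\begin{itemize}
\item the unknowns $W_j, y_j, z_j, \lambda_j$ form a formal network with exponent $\rho$;
\item $a$ is a non-zero constant vector without bottleneck, and $ay_\ell = 0$;
\item $G$ is a polynomial of degree at most $\delta$ with constant coefficients, $G(y_0, \ldots, y_{L-1}) = 0$, and $aY_\ell$ does not divide $G$.
\end{itemize}
Condition (F1), the absence of bottlenecks, and non-divisibility are determined by which entries and minors of certain matrices vanish. So $\Sigma$ is a Boolean combination of differential polynomial equations over $\QQ$. For constant $\rho$, the condition $\Sigma'$ of Theorem \ref{thm:elim} becomes a Boolean combination of equations $P(\rho) = 0$, for finitely many non-zero $P \in \QQ[T]$. By Proposition \ref{prop:formal}, it fails for a transcendental constant. Hence it fails for every integer that is not a root of any $P$. We take $r_1$ larger than all the integer roots.

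It remains to see that a counterexample to the theorem solves $\Sigma$ with $\rho = r$. Choose a point $x^0 \in S$ where no $p_{j,i}$ vanishes, and analytic coordinates on $S$ around it. Let $K$ be the fraction field of the ring of analytic germs on $S$ at $x^0$, with the coordinate derivations. Its field of constants is $\KK$. The germs of $q_j$, $p_j$ and $\log (p_{j,i}/p_{j,i}(x^0))$ satisfy (F1) because $S$ has dimension $n-1$, (F2) by definition, and (F3) by separation.
\end{proof}

\subsection{Existence, Divisibility and Uniqueness of Cores}

From now on $r \geq r_0$. To apply Theorem \ref{thm:onerel} to networks that are not separated, or to two networks at once, we use the following construction.

Given one or two networks and a patch $S$, consider the non-zero restrictions to $S$ of all their pre-activations in layer $j$, and choose one \emph{representative} from each proportionality class. On $S$, every activation is a multiple of the $r$-th power of a representative, or is zero. So every representative in layer $j$ is a linear combination of the $r$-th powers of those in layer $j-1$, or of the inputs if $j=1$. If a layer has no representatives, then neither do the later ones, and we drop them. The representatives are thus the restrictions to $S$ of the pre-activations $\bar{p}_j$ of a network of width at most $2D$ that is separated on $S$. We call it the \emph{reduction}. By Theorem \ref{thm:onerel} for linear $G$, all probes of the reduction that vanish on $S$ belong to one layer and have proportional coefficient vectors.

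\begin{lemm}\label{lemm:relations}
Let $S$ be a patch of a network $\bW$ that is not a subnetwork. Let $R_j$ be the space of row vectors $b$ such that $bq_j$ vanishes on $S$, and let $\ell$ be the first index with $R_\ell \neq 0$. Then the layers $1, \ldots, \ell$ are separated on $S$, and $\dim R_\ell = 1$. For $j > \ell$, the space $R_j$ is spanned by the \emph{obvious relations}:
\begin{equation}\label{eq:obvious}
\be_u, \ \textnormal{ if } \be_u W_j \in R_{j-1}, \qquad \textnormal{and} \qquad \be_v - c^r \be_u, \ \textnormal{ if } u \neq v \textnormal{ and } (\be_v - c \, \be_u) W_j \in R_{j-1}.
\end{equation}
\end{lemm}
\begin{proof}
The index $\ell$ exists since $W_L \in R_{L-1}$. For $1 \leq j \leq \ell$, the rows of $W_j$ are non-zero and pairwise non-proportional, and $R_{j-1} = 0$. So these layers are separated, and they are unchanged in the reduction. It follows that $\dim R_\ell = 1$, and that in each later layer the $r$-th powers of the representatives are linearly independent. The conditions in \eqref{eq:obvious} say that $p_{j,u} = 0$ or $p_{j,v} = c \, p_{j,u}$ on $S$. Modulo the obvious relations, an element of $R_j$ is thus supported on the representatives, and so it is zero.
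\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
We extract from each $\bV$ a core that satisfies (a) and (b), and then prove uniqueness. This suffices, since (a) and (b) are preserved when $\bU$ is replaced by an equivalent network.

\textbf{Existence.} After pruning, we may assume that $\bV$ is not a subnetwork. Let $L$ be its depth, take $\ell$ as in Lemma \ref{lemm:relations}, and let $a$ span $R_\ell$. Discard the layers after $\ell$ and the hidden neurons that are not ancestors of $aq_\ell$, and use $a$ for the output weights. The resulting network $\bU$ is separated on $S$, each of its hidden neurons has a non-zero outgoing weight, and $f_\bU = aq_\ell \neq 0$. So $\bU$ is a core satisfying (a).

\textbf{Divisibility.} Regard $(V_{\ell+1}, \ldots, V_L)$ as a network with input $\xi \in \KK^{d_\ell}$. Denote its activations by $\tilde{q}_\ell = \xi, \tilde{q}_{\ell+1}, \ldots, \tilde{q}_{L-1}$ and its function by $F$, so that $f_\bV = F(q_\ell)$. We claim that $b \tilde{q}_j$ vanishes on the hyperplane $a\xi = 0$ for all $j \geq \ell$ and $b \in R_j$. For $j = \ell$ this is clear. If it holds for $j-1$, then the conditions in \eqref{eq:obvious} give $\tilde{q}_{j,u} = 0$ or $\tilde{q}_{j,v} = c^r \tilde{q}_{j,u}$ on the hyperplane. So the claim holds for the obvious relations, which span $R_j$. Since $V_L \in R_{L-1}$, we conclude that $a\xi$ divides $F$. Substituting $\xi = q_\ell$ gives (b).

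\textbf{Uniqueness.} Let $\bU, \bU'$ be cores of depths $m, m'$, and form their joint reduction. Since $\bU$ is separated, its hidden layers satisfy $p_j = A_j \bar{p}_j$ and $q_j = A_j^{(r)} \bar{q}_j$ on $S$, where $A_j$ has exactly one non-zero entry in each row and at most one in each column. Set $A_0 = I$, and define $A_j'$ in the same way for $\bU'$. The non-zero vectors $U_m A_{m-1}^{(r)}$ and $U'_{m'} A'^{(r)}_{m'-1}$ give probes of the reduction that vanish on $S$. Hence $m = m'$, the two vectors are proportional, and for each $j < m-1$ the entries of $\bar{q}_j$ are linearly independent on $S$.

We construct monomial matrices $B_m, \ldots, B_1$ such that
\begin{equation}\label{eq:match}
U'_j A'^{(r)}_{j-1} = B_j U_j A_{j-1}^{(r)}.
\end{equation}
We have just found the scalar $B_m$. Suppose that \eqref{eq:match} holds for some $j \geq 2$. As $U'_j$ and $U_j$ have no zero columns, the two sides have their non-zero columns in the same positions as $A'_{j-1}$ and $A_{j-1}$, respectively. So the two cores use the same representatives in layer $j-1$, which means that $A'_{j-1} = B_{j-1} A_{j-1}$ for a monomial matrix $B_{j-1}$. Then $p'_{j-1} = B_{j-1} p_{j-1}$ on $S$, and the independence of the entries of $\bar{q}_{j-2}$ gives \eqref{eq:match} for $j-1$. Finally, $A_{j-1}^{(r)}$ has full row rank, so \eqref{eq:match} simplifies to $U'_j B_{j-1}^{(r)} = B_j U_j$, with $B_0 = I$. This is \eqref{eq:equiv}.
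\end{proof}

\subsection{Critical Points along a Patch}

The kernel of the restricted Jacobian is where we need Theorem \ref{thm:onerel} for non-linear $G$.

\begin{prop}\label{prop:kernel}
If $\bW$ is a core of $S$ with at least two neurons in each hidden layer, then $\mathcal{K}_{\bW,S} = \mathcal{T}_\bW$.
\end{prop}
\begin{proof}
Let $\bM \in \mathcal{K}_{\bW,S}$. For $1 \leq j \leq L$, set $Z_j = W_j Y_{j-1}$, and define rational functions $\eta_{j,i} \in \KK(Y_0, \ldots, Y_{j-1})$ by $\eta_{0,k} = 0$ and
\begin{equation}\label{eq:eta}
\eta_{j,i} \, Z_{j,i} = \sum_k \left( M_j[i,k] + r \, W_j[i,k] \, \eta_{j-1,k} \right) Y_{j-1,k}.
\end{equation}
By the chain rule, substituting $Y = q$ in the right-hand side gives the derivative of $p_{j,i}$ in the direction $\bM$ for $j<L$, and gives $\Jac(\bM)$ for $j = L$. Let $\Pi$ be the product of the $N$ linear forms $Z_{j,i}$ with $j < L$. By induction on \eqref{eq:eta}, $G = \Pi \, \eta_{L,1} Z_{L,1}$ is a polynomial of degree at most $N+1$, and of degree at most one in $Y_{L-1}$. Since $G(q)$ vanishes on $S$, Theorem \ref{thm:onerel} shows that $Z_{L,1}$ divides $G$. Therefore $\eta_{L,1}$ does not involve $Y_{L-1}$.

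We prove by downward induction on $j \geq 1$ that the $\eta_{j,i}$ do not involve $Y_{j-1}$ and differ from each other by constants. This holds for $j = L$. If it holds for $j$, then comparing coefficients of $Y_{j-1,k}$ in \eqref{eq:eta} gives
\begin{equation}\label{eq:coeff}
\eta_{j,i} \, W_j[i,k] = M_j[i,k] + r \, W_j[i,k] \, \eta_{j-1,k}.
\end{equation}
Let $j \geq 2$. Since $W_j$ has no zero column, \eqref{eq:coeff} shows that the $\eta_{j-1,k}$ differ by constants. In particular, they have the same poles as functions of $Y_{j-2}$ over the field of the earlier variables. But $\eta_{j-1,k}$ is a linear form in $Y_{j-2}$ divided by $Z_{j-1,k}$, and there are at least two non-proportional such denominators. So there are no poles, and $\eta_{j-1,k}$ does not involve $Y_{j-2}$. This completes the induction.

It follows that the $\eta_{1,i}$ are constants. Since no row of any $W_j$ vanishes, \eqref{eq:coeff} then shows that all the $\eta_{j,i}$ are constants. With $\Lambda_j = \operatorname{diag}(\eta_{j,i})_i$, equation \eqref{eq:coeff} reads $M_j = \Lambda_j W_j - r W_j \Lambda_{j-1}$.
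\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Suppose first that (i) fails, so that $\bW$ is a core of $S$. Then $\bW$ is not a subnetwork, and Theorem \ref{thm:onerel}, applied to the probe $f_\bW$, excludes vanishing probes in earlier layers. So (ii) fails. If $S$ is a patch of a network $\bV$ with the same architecture, then the core extracted from $\bV$ in the proof of Theorem \ref{thm:core} is equivalent to $\bW$. Hence no neuron or layer was discarded, and this core is $\bV$ itself up to the output scale. So (iii) fails. By Proposition \ref{prop:kernel}, (iv) fails.

Now suppose that (i) holds. If $\bW$ is not a subnetwork, then it is not separated, and an identity $p_{j,u} = 0$ or $p_{j,v} = c \, p_{j,u}$ on $S$ gives a vanishing probe of layer $j-1 \leq L-2$. This proves (ii). For (iii) and (iv), we distinguish two cases.

\textbf{Case 1: the weight matrices have $\nu \geq 1$ zero rows.} Replace one zero row, say of $W_j$, by a non-zero vector, and set the outgoing weights of that neuron to zero. The function is unchanged, but $W_j$ has fewer zero rows. This gives (iii). The elements of \eqref{eq:tangent} for which the $\Lambda_j$ vanish at the $\nu$ neurons in question form a space of dimension $N+1-\nu$, and they vanish on the zero rows. All perturbations supported on the zero rows lie in $\ker \Jac$, because $r \geq 2$, and they form a space of dimension at least $2\nu$. This gives (iv).

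\textbf{Case 2: there are no zero rows.} Then $\dim \mathcal{T}_\bW = N+1$, and an element of $\mathcal{T}_\bW$ with a single non-zero block $M_j$ satisfies $M_j = \Lambda_j W_j$. We exhibit $\bM$ with a single non-zero block, not of this form, such that $f_{\bW + t\bM}$ vanishes on $S$ for all $t$.
\begin{itemize}
\item If a neuron has zero outgoing weights, perturb its row by a vector not proportional to it.
\item Otherwise, some layer $j$ is not separated. Then $bq_j$ vanishes on $S$, where $b = \be_u$ if $p_{j,u} = 0$ on $S$, and $b = \be_v - c^r \be_u$ if $p_{j,v} = c \, p_{j,u}$ on $S$. If some row of $W_{j+1}$ is not proportional to $b$, perturb that row by $b$. This does not change $p_{j+1}$ on $S$ (we write $p_L = f_\bW$).
\item In the remaining case, all rows of $W_{j+1}$ are multiples of $b$. As there is no zero column and $d_j \geq 2$, the vector $b$ is of the second type. Perturb the rows $u$ and $v$ of $W_j$ by $w$ and $cw$, where $w$ is not proportional to row $u$. The identity $p_{j,v} = c \, p_{j,u}$ persists on $S$, so $p_{j+1}$ remains zero on $S$.
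\end{itemize}
Thus $\bM \in \mathcal{K}_{\bW,S} \setminus \mathcal{T}_\bW$, which gives (iv). Since $\bM$ is not tangent to the equivalence class of $\bW$, there are arbitrarily small $t$ for which $\bW + t\bM$ is not equivalent to $\bW$. Its function is non-zero for small $t$, which gives (iii).
\end{proof}

\section{Conclusions and Future Work}

We have shown that deep monomial networks of large degree share a factor only when they share a network. For classifiers, this gives an exact form of Occam's Razor: each piece of boundary has a unique simplest explanation, every other explanation contains it, and the others are precisely the degenerate ones.

Our threshold is computable and independent of the weights, the patch and the input dimension, but we have no closed-form bound for it. Finding one is the most immediate open problem. Corollary \ref{cor:gcd} also leaves open the multiplicities of the common factors. A related question is whether the function of a core has only one irreducible factor that does not come from a shallower core.

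One might hope that a submanifold of codimension $c$ supports at most $c$ non-obvious relations, which would describe the points where several classes meet. This is false for $c = 3$. The networks $\sum_{i=1}^3 (x_i + t x_{i+3})^r$ vanish, for every $t$, on the threefold of points $(u, su) \in \CC^6$ with $s \in \CC$ and $u_1^r + u_2^r + u_3^r = 0$. Their neurons restrict to the pairwise non-proportional functions $(1+ts)u_i$. We do not know what happens in codimension two.

\appendix

\section{Recognizing Cores from the Weights}\label{sec:app}

This appendix proves Proposition \ref{prop:weights}. The last sentence of part (b) uses the following two results, which are needed nowhere else. We write $\rad g$ for the product of the distinct irreducible factors of $g$.

\begin{thm}[{\cite{dB}; see \cite[Theorem 5.2]{KMSSW}}]\label{thm:mason}
Let $g_1, \ldots, g_m$ be complex polynomials, not all constant, with $\gcd(g_1, \ldots, g_m) = 1$. If their sum vanishes and no proper subsum does, then $\max_i \deg g_i \leq (m-2)(\sum_i \deg \rad g_i - 1)$.
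\end{thm}

\begin{lemm}[{\cite[Lemma 5.3]{KMSSW}, applied to the first $L-1$ layers}]\label{lemm:gcdbound}
Let $\bW$ be a network of depth $L \geq 2$ and width at most $D$ that is not a subnetwork, and let $r > 4D(D-1)$. For $i \neq k$,
\begin{equation}
\deg \frac{p_{L-1,i}}{\gcd(p_{L-1,i}, \, p_{L-1,k})} \geq \left( \frac{r - D(D-1)}{D(D-1)} \right)^{L-2}.
\end{equation}
\end{lemm}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Part (a) is Lemma \ref{lemm:bottleneck} for the probe $f_\bW$. For the other parts, let $S$ be a patch of $\bW$, and take $R_j$ and $\ell$ as in Lemma \ref{lemm:relations}. By Theorem \ref{thm:crit}, $\bW$ is the core of $S$ if and only if $\ell = L-1$.

\textbf{Part (b).} For each hidden layer $j$, the list contains the following probes of layer $j-1$:
\begin{enumerate}[label=(\arabic*)]
\item the pre-activations $p_{j,u}$;
\item the polynomials $W_j[u,k] \, p_{j,v} - W_j[v,k] \, p_{j,u}$, for $u \neq v$ and $W_j[u,k] \neq 0$;
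\item one polynomial $b q_{j-1}$ for each line $\KK b$ that is the intersection of two distinct planes, each spanned by two rows of $W_j$.
\end{enumerate}
These are at most $L(D + D^3 + D^4) \leq 3LD^4$ non-zero polynomials, each of degree at most $r^{L-2}$. If one of them vanishes on $S$, then $\ell \leq L-2$.

Conversely, suppose that $\ell \leq L-2$ and that none of them vanishes on $S$. Call a neuron \emph{paired} if its pre-activation is proportional on $S$ to another one in its layer. By (1) and Lemma \ref{lemm:relations}, every element of $R_j$ with $j > \ell$ is supported on paired neurons. Since $W_L \in R_{L-1}$ has full support, all neurons of layer $L-1$ are paired.

Suppose that all neurons of a layer $j \geq \ell+2$ are paired, and let $k$ be a neuron of layer $j-1$. Choose $u$ with $W_j[u,k] \neq 0$, and $v \neq u$ with $p_{j,v} = c \, p_{j,u}$ on $S$. By (2), we have $W_j[v,k] \neq c \, W_j[u,k]$. So $k$ is in the support of $(\be_v - c \, \be_u)W_j \in R_{j-1}$, and it is paired. By induction, all neurons of layer $\ell+1$ are paired. The rows of each pair in this layer span a plane containing $R_\ell$. Since $\rk W_{\ell+1} \geq 3$, two of these planes are distinct. Then a probe of type (3) vanishes on $S$, a contradiction.

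Now let $\KK = \CC$ and $d = d_{L-1}$. Divide $p_{L-1,1}, \ldots, p_{L-1,d}$ by their greatest common divisor, obtaining forms $\hat{p}_i$ of a common degree $h$. Lemma \ref{lemm:gcdbound} gives $h \geq (r/(2D^2))^{L-2}$. The polynomial $\hat{f} = \sum_i W_L[1,i] \, \hat{p}_i^r$ divides $f_\bW$. Since the $\hat{p}_i^r$ are coprime and linearly independent, Theorem \ref{thm:mason} applies to the $d+1$ terms of this identity, and gives $rh \leq (d-1)(dh + \deg \rad \hat{f})$. Hence, by \eqref{eq:threshold},
\begin{equation}
\deg \rad f_\bW \geq \left( \frac{r}{D} - D \right) \left( \frac{r}{2D^2} \right)^{L-2} > 3LD^4 \, r^{L-2}.
\end{equation}
So some irreducible factor of $f_\bW$ divides no probe in the list. Any patch in the zero set of this factor has core $\bW$.

\textbf{Part (c).} Suppose that $\ell \leq L-2$. Let $j > \ell$, and assume that $\dim R_{j-1} \leq 1$, which holds for $j = \ell+1$. Let $b, b'$ be non-zero vectors, each with at most two non-zero entries, such that $bW_j$ and $b'W_j$ lie in $R_{j-1}$. Then $b$ and $b'$ are proportional, since otherwise a combination of them would be a non-trivial relation among at most four rows of $W_j$. So layer $j$ has at most one obvious relation up to scale, and $\dim R_j \leq 1$. By induction, $R_{L-1}$ is spanned by a vector with at most two non-zero entries. This is impossible, because $W_L \in R_{L-1}$ has $d_{L-1} \geq 3$ non-zero entries.
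\end{proof}

\end{document}
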